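\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\her}{\widehat{\mathrm{er}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Garble}{\mathsf{Garble}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Fake}{\mathsf{Fake}}
\newcommand{\bit}{\mathtt{bit}}
\newcommand{\share}{\mathtt{share}}
\newcommand{\one}{\mathbf{1}}

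\title{Can a ``Yes'' or ``No'' Oracle Learn What\\ No Empirical Risk Minimizer Can?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to learn a concept class efficiently is to enlarge it until \emph{empirical risk minimization (ERM)} becomes tractable. Daskalakis and Golowich showed that one can also learn from \emph{weak oracles}, which report whether a dataset is realizable, or the value of the minimum empirical risk, without producing a hypothesis. We prove that weak oracles reach strictly more classes than ERM does, however the class is enlarged. Assuming injective one-way functions, we construct a binary class of constant VC dimension whose weak oracles run in polynomial time, but which lies in no class with polynomial VC dimension and efficient ERM. More strongly, if an efficient algorithm learns this class even slightly better than random guessing, then its own hypotheses form a class that is cryptographically hard to learn agnostically. We also prove that weak oracles for \emph{partial} classes reach strictly further than those for total classes, even when the target class is total. The partial class we use has VC dimension at most 2 and a polynomial-time weak ERM oracle, and none of its disambiguations is efficiently learnable.
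\end{abstract}

\section{Introduction}
When empirical risk minimization (ERM) over a class $\MC$ is intractable, the usual remedy is to minimize over a different class $\MH$. One replaces 3-term DNFs by 3-CNFs in the realizable setting \cite{PV88}, and halfspaces by low-degree polynomials in the agnostic setting \cite{KKMS08}. Such a \emph{relaxation} $\MH$ must approximate $\MC$, generalize from polynomially many examples, and admit efficient optimization.

Daskalakis and Golowich \cite{DG24} asked whether the ability to perform ERM is necessary for efficient learning. They gave algorithms that use only a \emph{weak consistency oracle}, which says whether a dataset is realizable, or a \emph{weak ERM oracle}, which returns the minimum empirical risk but no minimizer. In this paper we ask whether these algorithms can learn anything new: is there a class whose weak oracles are efficient, but which has no relaxation with efficient ERM? We show that there is.

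\paragraph{Motivation.} The main reason to study weak oracles is that deciding can be easier than searching. As evidence, \cite{DG24} exhibits a class with an efficient weak consistency oracle for which ERM is as hard as factoring. However, each concept in that class has at most three positive points. The class is therefore contained in the class of all sets of size at most three, which has VC dimension 3 and a trivial ERM algorithm. A separation that disappears under relaxation leaves open the possibility that every efficient weak oracle can be traded for an efficient ERM oracle over some larger class.

If ``efficient'' is replaced by ``computable'', this trade is always possible: every computably learnable class is contained in a class of finite VC dimension with computable ERM \cite{Ste22,DKRS23}. Ruling it out in polynomial time requires a lower bound against all hypothesis representations. The usual way to prove such a bound is to show that the class cannot be learned at all \cite{KV94}. That route is closed here, since a weak oracle yields a learner.

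\subsection{Overview of results}
We assume throughout that injective one-way functions exist. Some assumption is needed: if $\mathsf{P}=\mathsf{NP}$, then ERM over all circuits of a given size is easy. Our main result (Theorem~\ref{thm:main}) gives a total binary class $\MC$, on inputs of length polynomial in a security parameter $\lambda$, with the following properties.
\begin{itemize}
\item $\MC$ has constant VC dimension, and all of its labelings of a given set of points can be listed in polynomial time. Hence both weak oracles are efficient, and $\MC$ is efficiently agnostically learnable.
\item If an efficient weak learner for $\MC$ outputs hypotheses in a class $\MH$, then $\MH$ is not efficiently agnostically learnable, even weakly and improperly. Consequently $\MC$ has no relaxation with efficient ERM. This remains true if the relaxation is real-valued, only weakly approximates $\MC$, and is only approximately optimized (Corollary~\ref{cor:relax}).
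\item If the learner's margin is constant and $\MH$ is binary, then $\MH$ has VC dimension $\Omega(\lambda)$. So even finding consistent hypotheses on realizable data requires an unbounded increase in VC dimension.
\end{itemize}
The algorithms of \cite{DG24} also apply to \emph{partial} concept classes. Our second result (Theorem~\ref{thm:partial}) shows that this adds further power.
\begin{itemize}
\item There is a total class $\MC'$ inside a partial class $\MP$ that has VC dimension at most 2 and a polynomial-time weak ERM oracle, such that no total superclass of $\MC'$ with polynomial VC dimension has an efficient weak consistency oracle. Moreover, no disambiguation of $\MP$ is efficiently learnable.
\end{itemize}
Thus, if total classes are grouped by the efficient oracle available for some superclass of polynomial VC dimension, we obtain a strict hierarchy:
\[
\text{ERM, total superclass}\ \subsetneq\ \text{weak ERM, total superclass}\ \subsetneq\ \text{weak ERM, partial superclass}.
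\]

\paragraph{Techniques.} A weak oracle sees all the points of its query together, whereas a hypothesis must label each point on its own. We exploit this difference. The domain contains hidden \emph{lines}, on each of which the target concept is essentially a constant $b$. A line has points of two kinds. A \emph{clear} point, seen alone, looks like a training example with label $b$, so an accurate hypothesis tends to label it $b$. An \emph{opaque} point, seen alone, reveals nothing about $b$, so an efficient hypothesis errs on it half the time. Every efficient learner is therefore forced to treat the two kinds differently. But without the training data, the division of the line into the two kinds is pseudorandom, and so the hypothesis correlates with a pseudorandom function. The weak oracle escapes because any two opaque points of the line together reveal $b$.

The main difficulty is that the oracle must be exact on all inputs, including maliciously formed ones. We use garbled circuits to create the two kinds of points, and a zero-knowledge proof carried along the line to ensure that every line is either well formed or almost entirely rejected.

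\paragraph{Related work: search, decision and improper learning.} Learning from decision procedures goes back to work on refutation \cite{Vad17,KL18}, and we borrow the notion of a refuter from \cite{KL18}. Separations of search from decision, and of approximation from estimation, are known for a fixed space of solutions \cite{BG94,FJ15}; here the algorithm may choose that space. The converses to Occam's razor \cite{Sch90,BP92} turn a learner for $\MC$ into an algorithm that fits samples labeled by $\MC$, but not into ERM over the resulting hypothesis class. In multiclass and robust learning, proper learners can fail for statistical reasons \cite{DS14,MHS19}. Likewise, \cite{AHHM21} gives partial classes with no disambiguation of finite VC dimension. Our obstructions are computational: every class we construct has a total extension of polynomial VC dimension.

The idea of spreading a cryptographic key over several examples appears in \cite{DGR99,Ser00}. The cryptographic tools we use are all known. In particular, Lemma~\ref{lem:line} is a form of line-point zero knowledge \cite{DIO21,YSWW21}, and the problem it solves for us resembles selective failure in secure computation \cite{IKOPS11}.

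\paragraph{Open questions.} We rule out ERM over every superclass of polynomial VC dimension. For an algorithm that only has to find a consistent hypothesis when one exists, we prove just the lower bound $\Omega(\lambda)$ on the VC dimension. Can this be made superpolynomial? The obstacle is that a hypothesis might encode its own description in the labels it gives to opaque points. It would also be interesting to find a natural class exhibiting our separation.

\subsection{Broader perspectives}
Lower bounds against kernel methods and other relaxations are often read as evidence that a class is hard to learn. Our class defeats all relaxations in the sense of Corollary~\ref{cor:relax}, yet it is learnable in polynomial time from a number of examples independent of the input length. The result also bears on model extraction, which \cite{DG24} discusses. One might expect that a model trained on an easy task is easy to imitate. For our task, every efficient training procedure produces a family of models that cannot be efficiently imitated under adversarial label noise, although the ground truth can.

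\section{Preliminaries}
\subsection{PAC learning}
All objects are indexed by $\lambda$, which we usually suppress, and asymptotic guarantees are for all large $\lambda$. A domain $\MX$ is a set of strings of length $\poly(\lambda)$ recognizable in polynomial time. Our positive results give uniform deterministic polynomial-time algorithms. Our negative results rule out all \emph{efficient} algorithms, meaning randomized circuit families of size polynomial in $\lambda$ and the input length.

For $h:\MX\to[0,1]$ and a distribution $P$ on $\MX\times\{0,1\}$, let $\er_P(h)=\E|h(x)-y|$ and $\er_P(\MH)=\inf_{h\in\MH}\er_P(h)$. The empirical risk on a sample $S$ is $\her_S(h)$. A class is \emph{total binary} if its members take values in $\{0,1\}$, and \emph{partial} if they take values in $\{0,1,*\}$, where $*$ always counts as an error. A \emph{trace} of a class on a finite set $X$ is a labeling in $\{0,1\}^X$ given by one of its members. We use the standard bound (see \cite{DL01}) that, for a total binary class of VC dimension at most $d$, where $d\ge1$,
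\begin{equation}\label{eq:uc}
\E_{S\sim P^n}\sup_{h\in\MH}|\her_S(h)-\er_P(h)|=O\big(\sqrt{d/n}\big).
\end{equation}

\begin{definition}[Weak learner]
An \emph{efficient weak learner for $\MC$ by $\MH$ with margin $\eta$} is an efficient algorithm that takes $\poly(\lambda)$ examples and outputs a circuit computing some $h\in\MH$, such that $\E\,\er_P(h)\le\frac12-\eta$ whenever the examples are i.i.d.\ from a distribution $P$ with $\er_P(\MC)=0$.
\end{definition}

\begin{definition}[Refuter; cf.\ \cite{KL18}]
A \emph{$\gamma$-refuter} for $\MH$ takes $\poly(\lambda)$ i.i.d.\ examples from an arbitrary $P$. It accepts with probability at least $2/3$ if $\er_P(\MH)\le\frac12-\gamma$, and with probability at most $1/3$ if under $P$ the label is a fair coin independent of the point.
\end{definition}

Suppose an efficient algorithm, proper or not, has expected error $\frac12-1/\poly(\lambda)$ whenever $\er_P(\MH)\le\frac12-\gamma$. Estimating its expected error on fresh data gives an efficient $\gamma$-refuter. Ruling out refuters therefore rules out weak agnostic learning.

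\subsection{Oracles}
The following oracles are those of \cite{DG24}. On a sample $S$, a \emph{weak consistency oracle} for $\MH$ says whether some $h\in\MH$ has $\her_S(h)=0$. A \emph{weak ERM oracle} returns $\min_{h\in\MH}\her_S(h)$. A \emph{strong ERM oracle} returns a minimizer. We take the minimizer to be given as a circuit, which covers every representation that can be evaluated efficiently. By \cite[Theorem 3.1]{DG24}, a total or partial class with polynomial VC dimension and an efficient weak ERM oracle is efficiently agnostically learnable.

\subsection{Cryptographic tools}\label{sec:tools}
We assume an injective one-way function secure against polynomial-size circuits. Two ensembles are \emph{indistinguishable} if every efficient test has advantage $\negl=\lambda^{-\omega(1)}$. Since tests are non-uniform, the guarantees below hold even when the test knows all fixed inputs. We identify $\{0,1\}^\lambda$ with the field $\F$ of order $2^\lambda$, and pad longer strings to vectors over $\F$. Addition is bitwise XOR. Our assumption gives the following polynomial-time primitives.
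\begin{enumerate}
\item \emph{Commitments} \cite[Section 4.4.1]{Gol01}. The string $\Com(m;r)$ determines $m$ (\emph{binding}). For uniform $r$, commitments to any two messages of equal length are indistinguishable (\emph{hiding}).
\item \emph{Pseudorandom functions} $F_k:\F\to\{0,1\}$ \cite{GGM86,HILL99}. For uniform $k$, oracle access to $F_k$ is indistinguishable from access to a random function. By adding an independent $\lambda$-wise independent function, we also arrange that any $\lambda$ distinct inputs receive independent uniform bits.
\item \emph{Garbled circuits} \cite{Yao86,AIK06}, applied to a universal circuit. Fix a polynomial size bound and output length. For a circuit $\Gamma$ with $\lambda$ inputs, $\Garble(\Gamma;\omega)$ is a list of \emph{tokens} $(t_{j,\beta})_{j\in[\lambda],\beta\in\{0,1\}}$ of a fixed length. For all $\omega$ and $e$, we have $\Dec((t_{j,e_j})_j)=\Gamma(e)$. If $\Gamma(e)=\Gamma'(e)$, then for uniform $\omega$ the lists $(t_{j,e_j})_j$ obtained from $\Gamma$ and $\Gamma'$ are indistinguishable.
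\item \emph{Blum's protocol} for an $\mathsf{NP}$ relation, repeated $\lambda$ times in parallel \cite{Blu86}. A transcript $(\alpha,e,\pi)$ consists of a list $\alpha$ of bit commitments, a challenge $e\in\F$, and a response $\pi$. Honest transcripts are always accepted. Two accepted transcripts with the same $\alpha$ and different challenges yield a witness in polynomial time. Given any statement and any $e$, a simulator outputs an accepted transcript with challenge $e$. If the statement is true, this is indistinguishable from an honest transcript with that challenge.
\end{enumerate}
Injectivity is needed only to construct $\Com$. With an arbitrary one-way function one can use Naor's scheme \cite{Nao91} with a fixed binding first message. All our results then hold, with that string given as advice.

\section{A class with weak oracles but no tractable relaxation}
\begin{theorem}[Weak oracles without ERM]\label{thm:main}
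There is a total binary class $\MC$, whose members have circuits of size $\poly(\lambda)$, such that the following statements hold.
\begin{enumerate}
\item $\MC$ has $O(n^5)$ traces on any $n$ points, and they can be listed in time $\poly(n,\lambda)$. In particular, $\MC$ has VC dimension $O(1)$ and polynomial-time weak consistency and weak ERM oracles.
\item Let $\eta\ge1/\poly(\lambda)$ and $\MH\subseteq[0,1]^\MX$. If there is an efficient weak learner for $\MC$ by $\MH$ with margin $\eta$, then $\MH$ has no efficient $(\eta/4)$-refuter.
\item If, in addition, $\MH$ is total binary, then its VC dimension is $\Omega(\eta^2\lambda)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[No relaxation]\label{cor:relax}
No class $\MH\subseteq[0,1]^\MX$ has all three of the following properties.
\begin{enumerate}
\item[(a)] For some $\gamma\ge1/\poly(\lambda)$, we have $\er_P(\MH)\le\frac12-\gamma$ whenever $\er_P(\MC)=0$.
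\item[(b)] For some $n=\poly(\lambda,1/\epsilon)$, the left side of \eqref{eq:uc} is at most $\epsilon$ for every $P$.
\item[(c)] An algorithm of size $\poly(\lambda,|S|,1/\epsilon)$ outputs a circuit for a member of $\MH$ whose empirical risk on $S$ is within $\epsilon$ of the infimum.
\end{enumerate}
In particular, no total binary $\MH\supseteq\MC$ of polynomial VC dimension has an efficient strong ERM oracle.
\end{corollary}
\begin{proof}
Run the algorithm of (c) on the number of examples given by (b). With $\epsilon=\gamma/6$ it is a weak learner for $\MC$ by $\MH$ with margin $\eta=\gamma/2$. For any $P$ and $\epsilon$, the empirical risk of its output differs from $\er_P(\MH)$ by at most $2\epsilon$ in expectation. With fair coin labels, $\er_P(\MH)=\frac12$. Take $\epsilon=\eta/48$ and accept if the empirical risk is at most $\frac12-\eta/8$. By Markov's inequality this is an $(\eta/4)$-refuter, contradicting Theorem~\ref{thm:main}.
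\end{proof}

The rest of this section defines $\MC$ and states the lemmas behind Theorem~\ref{thm:main}. The proofs are in Appendices~\ref{app:helpful}--\ref{app:lower}.

\subsection{The concept class}\label{sec:class}
We need two ingredients. The first shares a bit among $2^\lambda$ parties so that each share can be checked on its own.

\begin{lemma}[Checkable shares]\label{lem:share}
There are polynomial-time maps $\Pub(b,\rho)$ and $\Share(b,\rho,e)$, a polynomial-time test of whether $\pi$ is a \emph{valid share for $(\sigma,e)$}, and a function $\sigma\mapsto b(\sigma)\in\{0,1\}$, such that:
\begin{enumerate}
\item If $\sigma=\Pub(b,\rho)$, then $b(\sigma)=b$, and $\Share(b,\rho,e)$ is valid for $(\sigma,e)$ for every $e\in\F$.
\item For every $\sigma$, valid shares for $(\sigma,e)$ and $(\sigma,e')$ with $e\ne e'$ yield $b(\sigma)$ in polynomial time.
\item For every $e$ and uniform $\rho$, the pairs $(\Pub(b,\rho),\Share(b,\rho,e))$ for $b=0$ and $b=1$ are indistinguishable.
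\end{enumerate}
\end{lemma}

The second is a proof system in which a proof is a line, and one point of the line carries no information.

\begin{lemma}[Proofs on a line]\label{lem:line}
To each Boolean circuit $\Phi$ with $N$ wires one can associate sets $Z_\Phi(e)\subseteq\F^{2N+1}$, for $e\in\F$, with polynomial-time membership testing and uniform sampling, such that:
\begin{enumerate}
\item If $v_0+ev_1\in Z_\Phi(e)$ for three distinct $e$, then this holds for all $e$, and $\Phi$ is satisfiable.
\item From a satisfying input of $\Phi$ one can efficiently sample $(v_0,v_1)$ such that, for each fixed $e$, the vector $v_0+ev_1$ is uniform in $Z_\Phi(e)$.
\end{enumerate}
\end{lemma}

\paragraph{Well-formed headers.} Define a circuit, with outputs padded to a common length, by
\[
\Gamma_{b,\rho,k}(e)=\begin{cases}(\bit,b)&\text{if }F_k(e)=0,\\ (\share,\Share(b,\rho,e))&\text{if }F_k(e)=1.\end{cases}
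\]
We garble with a size bound that covers these circuits and all constant circuits of the same output length. A \emph{header} is a list $a=(a_{j,\beta})$ of $2\lambda$ strings, each as long as a commitment to a token. A \emph{pad} is a list $p=(p_{j,\beta})$ of $2\lambda$ strings, each as long as a token. Let $\Phi_{\sigma,a,p}$ be a circuit that accepts $(b,\rho,k,\omega,(r_{j,\beta}))$ exactly when
\begin{equation}\label{eq:statement}
\sigma=\Pub(b,\rho)\quad\text{and}\quad a_{j,\beta}=\Com(t_{j,\beta}+p_{j,\beta};r_{j,\beta})\ \text{ for all }j,\beta,
\end{equation}
where $t=\Garble(\Gamma_{b,\rho,k};\omega)$. Its number of wires $N$ can be taken to depend only on $\lambda$.

\paragraph{Points and keys.} A \emph{key} is a vector $\kappa=(p,u_0,u_1)$ over $\F$, where $p$ is a pad and $u_0,u_1\in\F^{2N+1}$. The domain $\MX$ consists of the tuples
\[
x=\big(\sigma,\ a,\ e,\ (m_j,r_j)_{j\in[\lambda]},\ z,\ s\big)\qquad\text{with}\qquad a_{j,e_j}=\Com(m_j;r_j)\ \text{ for all }j.
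\]
Here $\sigma$ is any string of the output length of $\Pub$, $a$ is a header, $e\in\F$, $z\in\F^{2N+1}$, and $s$ is a matrix over $\F$ of the dimensions in \eqref{eq:W}. We write $e(x)$, $s(x)$, and so on, for the components of $x$. Let $f(x)$ be the concatenated vector $(a,\,e\cdot a,\,z)$. For $\theta=(\sigma,\kappa,\mu_0,\mu_1)$, where $\mu_0,\mu_1$ are matrices, put
\begin{equation}\label{eq:W}
W_\theta=\{x\in\MX:\ \sigma(x)=\sigma,\ \ s(x)=\kappa f(x)^\top+\mu_0+e(x)\mu_1\}.
\end{equation}
A \emph{flat} is an intersection of one or more sets $W_\theta$.

\paragraph{Reading a point with a key.} The key $\kappa=(p,u_0,u_1)$ \emph{accepts} $x$ if $z+u_0+eu_1\in Z_{\Phi_{\sigma,a,p}}(e)$. The \emph{message} of $x$ is $\Dec((m_j+p_{j,e_j})_j)$. An accepted point is \emph{clear with bit $\beta$} if its message is $(\bit,\beta)$. It is \emph{opaque} if its message is $(\share,\pi)$ with $\pi$ valid for $(\sigma,e)$. For $e^*\in\F$ and $b^*\in\{0,1\}$, define
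\[
g_{\kappa,e^*,b^*}(x)=\begin{cases}
\beta&\text{if $x$ is clear with bit $\beta$},\\
b(\sigma(x))&\text{if $x$ is opaque and $e(x)\ne e^*$},\\
b^*&\text{if $x$ is opaque and $e(x)=e^*$},\\
0&\text{otherwise}.
\end{cases}
\]
The exception at $e^*$ lets the oracle answer correctly when it has seen only one share.

\begin{definition}[The class $\MC$]
The class $\MC$ consists of two types of functions:
\begin{enumerate}
\item[I.] $\one_V\cdot g_{\kappa,e^*,b^*}$, where $V$ is a flat contained in some $W_\theta$ with key $\kappa$, and $e^*,b^*$ are arbitrary;
\item[II.] $x\mapsto\one_V(x)\,\phi(e(x))$, where $V$ is a flat and $\phi:\F\to\{0,1\}$ is \emph{almost constant}, meaning constant outside a set of size at most 2.
\end{enumerate}
\end{definition}

\subsection{Analyzing the class}
\paragraph{Why the weak oracles are efficient.} If $T$ is contained in some $W_\theta$, let $\cl(T)$ be the intersection of all such $W_\theta$. Call a set $Y$ \emph{straight} if $f(x)$ is an affine function of $e(x)$ on $Y$. The next two lemmas say that a set of points either reveals the key or has a trace simple enough to list without it.

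\begin{lemma}\label{lem:flat}
Let $\emptyset\ne Y\subseteq W_\theta$. There is a nonempty $T\subseteq Y$ with $|T|\le3$ and $Y\subseteq\cl(T)$. If $Y$ is not straight, then in addition every $\theta'$ with $T\subseteq W_{\theta'}$ has the same key as $\theta$.
\end{lemma}

\begin{lemma}\label{lem:straight}
Let $Y\subseteq W_\theta$ be straight, and let $\kappa$ be the key of $\theta$. For all $e^*,b^*$ there is an almost constant $\phi$ with $g_{\kappa,e^*,b^*}(x)=\phi(e(x))$ on $Y$.
\end{lemma}

\paragraph{Why hypotheses are hard to learn.} Given $\theta$, a value $e$ and a message $M$, the efficient procedure $\Fake_\theta(e,M)$ generates a point as follows.
\begin{enumerate}
\item Garble the constant circuit with output $M$, obtaining $t$, and set $m_j=t_{j,e_j}+p_{j,e_j}$.
\item Set $a_{j,e_j}=\Com(m_j;r_j)$ for uniform $r_j$, and let each $a_{j,1-e_j}$ be a fresh commitment to the zero string.
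\item Draw $v$ uniformly from $Z_{\Phi_{\sigma,a,p}}(e)$, set $z=v+u_0+eu_1$, and define $s$ by \eqref{eq:W}.
\end{enumerate}
The result lies in $W_\theta$, is accepted by $\kappa$, and has message $M$. The \emph{training distribution} $D_\theta$ draws $e$ and $\beta$ uniformly and outputs $\Fake_\theta(e,(\bit,\beta))$ with label $\beta$. It is realized by a concept of type I with $V=W_\theta$.

Now draw $b,\rho,k,\kappa,\mu_0,\mu_1$ uniformly and independently, and set $\sigma=\Pub(b,\rho)$ and $\theta=(\sigma,\kappa,\mu_0,\mu_1)$. Draw $\omega$ and $(r_{j,\beta})$ uniformly, and define $t$ and $a$ by \eqref{eq:statement}. Using this satisfying input of $\Phi_{\sigma,a,p}$, draw $(v_0,v_1)$ as in Lemma~\ref{lem:line}. The \emph{hidden line} consists of the points $x_e\in W_\theta$, for $e\in\F$, with header $a$ and
\[
m_j=t_{j,e_j}+p_{j,e_j},\qquad r_j=r_{j,e_j},\qquad z=(v_0+u_0)+e(v_1+u_1).
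\]
Let $Q$ be the distribution of $(x_e,\,b\oplus F_k(e))$ for uniform $e$. Let $Q^\circ$ have the same marginal on points, with independent fair coin labels. Both distributions depend on the random choices above. Note that $Q$ gives the label $b$ to clear points and $1-b$ to opaque points.

\begin{lemma}[Forced correlation]\label{lem:corr}
Let $h$ be the output of an efficient weak learner for $\MC$ with margin $\eta$, run on examples from $D_\theta$. Then $\E\,\er_Q(h)\le\frac12-\frac\eta2+\negl$.
\end{lemma}

\begin{lemma}[Pseudorandom labels]\label{lem:pseudo}
For $n=\poly(\lambda)$, a sample from $Q^n$ is indistinguishable from a sample from $(Q^\circ)^n$, where in both cases the hidden line is drawn once at random. For $n\le\lambda$, the two samples have negligible statistical distance.
\end{lemma}

So any class containing the learner's hypotheses correlates with labels that look random, which gives parts 2 and 3 of Theorem~\ref{thm:main}.

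\section{Extension to partial concept classes}\label{sec:partial}
A total binary class \emph{disambiguates} a partial class $\MP$ if it realizes every sample that $\MP$ realizes \cite{AHHM21}.

\begin{theorem}[Partial relaxations are stronger than total ones]\label{thm:partial}
There are a total binary class $\MC'$, whose members have circuits of size $\poly(\lambda)$, and a partial class $\MP\supseteq\MC'$, such that the following statements hold.
\begin{enumerate}
\item $\MP$ has VC dimension at most 2 and a polynomial-time weak ERM oracle.
\item No total binary $\MH\supseteq\MC'$ of polynomial VC dimension has an efficient weak consistency oracle.
\item No disambiguation of $\MP$ is efficiently PAC learnable, even improperly and in the realizable setting.
\end{enumerate}
\end{theorem}

The points are now tuples $x=(\tau,\alpha,e,\pi,s)$, where $(\alpha,e,\pi)$ is an accepted transcript of Blum's protocol for the statement ``$\tau$ is a commitment to 1'', and $s$ is a matrix. Viewing $k$ and $\alpha$ as vectors over $\F$, put
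\[
U_{\tau,k,\mu}=\{x:\ \tau(x)=\tau,\ s(x)=k\,\alpha(x)^\top+\mu\},\qquad G_{\tau,k,\mu}(x)=\one_{U_{\tau,k,\mu}}(x)\,F_k(e(x)).
\]
The class $\MC'$ consists of the functions $G_{\tau,k,\mu}$ for which $\tau$ is a commitment to 0.

A \emph{cell} is the set of all points with given $(\tau,\alpha,e,s)$. The class $\MP$ contains the zero function and the indicator of each cell. For every $(\tau,k,\mu)$ and every map $\iota$ from first messages to challenges, it also contains $G_{\tau,k,\mu}$ with its value changed to $*$ at those $x\in U_{\tau,k,\mu}$ for which $e(x)\ne\iota(\alpha(x))$.

If $\tau$ commits to 0, each $\alpha$ has an accepted response for at most one challenge, so $\MC'\subseteq\MP$. If $\tau$ commits to 1, an honest $\alpha$ has responses for all challenges. A partial concept may stay undefined on almost all of the resulting points. In Appendix~\ref{app:partial} we show that a total class is forced to label them pseudorandomly.

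\begin{thebibliography}{IKOPS11}\small
\bibitem[AHHM21]{AHHM21} N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
\bibitem[AIK06]{AIK06} B. Applebaum, Y. Ishai, E. Kushilevitz. Computationally private randomizing polynomials and their applications. Computational Complexity, 2006.
\bibitem[BG94]{BG94} M. Bellare, S. Goldwasser. The complexity of decision versus search. SIAM J. Comput., 1994.
\bibitem[Blu86]{Blu86} M. Blum. How to prove a theorem so no one else can claim it. ICM, 1986.
\bibitem[BP92]{BP92} R. Board, L. Pitt. On the necessity of Occam algorithms. Theoret. Comput. Sci., 1992.
\bibitem[DG24]{DG24} C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds ``Yes'' or ``No''? COLT, 2024. arXiv:2406.11667.
\bibitem[DGR99]{DGR99} S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
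\bibitem[DIO21]{DIO21} S. Dittmer, Y. Ishai, R. Ostrovsky. Line-point zero knowledge and its applications. ITC, 2021.
\bibitem[DKRS23]{DKRS23} V. Delle Rose, A. Kozachinskiy, C. Rojas, T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. COLT, 2023. arXiv:2302.04731.
\bibitem[DL01]{DL01} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[DS14]{DS14} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem[FJ15]{FJ15} U. Feige, S. Jozeph. Separation between estimation and approximation. ITCS, 2015.
\bibitem[GGM86]{GGM86} O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.
\bibitem[Gol01]{Gol01} O. Goldreich. \emph{Foundations of Cryptography: Basic Tools}. Cambridge University Press, 2001.
\bibitem[HILL99]{HILL99} J. H{\aa}stad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
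\bibitem[IKOPS11]{IKOPS11} Y. Ishai, E. Kushilevitz, R. Ostrovsky, M. Prabhakaran, A. Sahai. Efficient non-interactive secure computation. EUROCRYPT, 2011.
\bibitem[KKMS08]{KKMS08} A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.
\bibitem[KL18]{KL18} P. Kothari, R. Livni. Improper learning by refuting. ITCS, 2018. arXiv:1709.03871.
\bibitem[KV94]{KV94} M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. J. ACM, 1994.
\bibitem[MHS19]{MHS19} O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
\bibitem[Nao91]{Nao91} M. Naor. Bit commitment using pseudorandomness. J. Cryptology, 1991.
\bibitem[PV88]{PV88} L. Pitt, L. Valiant. Computational limitations on learning from examples. J. ACM, 1988.
\bibitem[Sch90]{Sch90} R. Schapire. The strength of weak learnability. Machine Learning, 1990.
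\bibitem[Ser00]{Ser00} R. Servedio. Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci., 2000.
\bibitem[Ste22]{Ste22} T. Sterkenburg. On characterizations of learnability with computable learners. COLT, 2022. arXiv:2202.05041.
\bibitem[Vad17]{Vad17} S. Vadhan. On learning vs.\ refutation. COLT, 2017.
\bibitem[Yao86]{Yao86} A. Yao. How to generate and exchange secrets. FOCS, 1986.
\bibitem[YSWW21]{YSWW21} K. Yang, P. Sarkar, C. Weng, X. Wang. QuickSilver: efficient and affordable zero-knowledge proofs for circuits and polynomials over any field. CCS, 2021.
\end{thebibliography}

\appendix
\section{Helpful lemmas}\label{app:helpful}
\begin{proof}[Proof of Lemma~\ref{lem:share}]
Use Blum's protocol for the relation $\tau=\Com(b;r)$, with statement $\tau$ and witness $(b,r)$. Let $\rho$ consist of $r$ and the prover's coins. Set $\Pub(b,\rho)=(\tau,\alpha)$, where $\alpha$ is the prover's first message, and let $\Share(b,\rho,e)$ be its response to $e$. For $\sigma=(\tau,\alpha)$, a share $\pi$ is valid for $(\sigma,e)$ if $(\alpha,e,\pi)$ is accepted. Let $b(\sigma)$ be the bit to which $\tau$ commits, or 0 if there is none. This is well defined by binding.

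Part 1 is completeness of the protocol, and part 2 is witness extraction. For part 3, replace $(\alpha,e,\pi)$ by a simulated transcript. That transcript is generated from $\tau$ and $e$ alone, so hiding applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Take the gates of $\Phi$ to be NANDs and constants. Introduce a variable $w_i$ for each wire. Consider the $N+1$ polynomials
\begin{itemize}
\item $w_i^2+w_i$ for each input wire $i$;
\item $w_i+w_jw_l+1$ if wire $i$ is the NAND of wires $j$ and $l$, and $w_i+c$ if it is the constant $c$;
\item $w_{\mathrm{out}}+1$ for the output wire.
\end{itemize}
They form a map $q:\F^N\to\F^{N+1}$ whose zeros are exactly the wire values of accepting computations. Split $q=q_2+q_1+q_0$ into homogeneous parts, and define
\[
R(y,e)=q_2(y)+e\,q_1(y)+e^2q_0,\qquad Z_\Phi(e)=\{(y,R(y,e)):y\in\F^N\}.
\]
For any $y_0,w\in\F^N$, the expression $R(y_0+ew,e)$ is a polynomial in $e$ of degree at most 2, and its $e^2$ coefficient is $q(w)$.

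For part 1, write $v_0=(y_0,c_0)$ and $v_1=(w,c_1)$. The polynomial $R(y_0+ew,e)-c_0-ec_1$ has three roots, so it is identically zero. In particular $q(w)=0$.

For part 2, let $w$ be the wire values on the satisfying input, and draw $y_0$ uniformly. Since $q(w)=0$, we can write $R(y_0+ew,e)=c_0+ec_1$. Output $v_0=(y_0,c_0)$ and $v_1=(w,c_1)$. For fixed $e$, the vector $y_0+ew$ is uniform, so $v_0+ev_1$ is uniform in $Z_\Phi(e)$.
\end{proof}

\section{Implementing the weak oracles}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Pick $x_1\in Y$. Pick $x_2\in Y$ with $e(x_2)\ne e(x_1)$ if possible, and otherwise let $x_2=x_1$. For $x\in Y$, let $\nu\in\F$ satisfy $e(x)=(1-\nu)e(x_1)+\nu e(x_2)$, with $\nu=0$ if $x_2=x_1$. Set
\[
\Delta f(x)=f(x)-(1-\nu)f(x_1)-\nu f(x_2),
\]
and define $\Delta s(x)$ in the same way.

Suppose $x_1,x_2\in W_{\theta'}$, and let $\kappa'$ be the key of $\theta'$. The terms $\mu_0'+e\mu_1'$ cancel in the above combination. Hence a point $x\in Y$ lies in $W_{\theta'}$ if and only if $\Delta s(x)=\kappa'\Delta f(x)^\top$. Taking $\theta'=\theta$ shows that $\Delta s(x)=\kappa\,\Delta f(x)^\top$ on $Y$. Therefore, for $x\in Y$,
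\begin{equation}\label{eq:delta}
x\in W_{\theta'}\iff(\kappa'-\kappa)\,\Delta f(x)^\top=0.
\end{equation}
If $\Delta f$ vanishes on $Y$, then $Y$ is straight, and \eqref{eq:delta} gives $Y\subseteq\cl(\{x_1,x_2\})$. Otherwise choose $x_3\in Y$ with $\Delta f(x_3)\ne0$, and let $T=\{x_1,x_2,x_3\}$. If $T\subseteq W_{\theta'}$, then \eqref{eq:delta} at $x_3$ forces $\kappa'=\kappa$. Applying \eqref{eq:delta} again gives $Y\subseteq W_{\theta'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:straight}]
Write $g=g_{\kappa,e^*,b^*}$. By binding, $a$ and $e$ determine the strings $m_j$, so $g(x)$ depends only on $(\sigma,a,e,z)$. On $Y$, the string $\sigma$ is fixed and $a,z$ are functions of $e$. Hence $g$ is a function of $e$ on $Y$. If $e$ takes at most two values on $Y$, we are done.

Otherwise write $a=a'+ea''$ on $Y$. The vector $e\cdot a=ea'+e^2a''$ agrees with an affine function at three values of $e$, so $a''=0$. Thus all points of $Y$ have the same header, and the same circuit $\Phi=\Phi_{\sigma,a,p}$. The vector $z+u_0+eu_1$ is affine in $e$ on $Y$. By Lemma~\ref{lem:line}, one of two cases holds.

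In the first case, $\kappa$ accepts points of $Y$ for at most two values of $e$. Then $g=0$ at all other values.

In the second case, $\kappa$ accepts all of $Y$, and $\Phi$ has a satisfying input $(b,\rho,k,\omega,(r_{j,\beta}))$. By \eqref{eq:statement} and binding, every $x\in Y$ has $m_j+p_{j,e_j}=t_{j,e_j}$ for all $j$. Its message is therefore $\Gamma_{b,\rho,k}(e)$. By part 1 of Lemma~\ref{lem:share}, $b(\sigma)=b$, and $x$ is either opaque or clear with bit $b$. So $g(x)=b$ whenever $e(x)\ne e^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
For points with a common $\sigma$, the condition $T\subseteq W_\theta$ is a linear system in $(\kappa,\mu_0,\mu_1)$. Gaussian elimination decides whether it is solvable and whether all its solutions have the same key. It also decides whether a point $x$ lies in $\cl(T)$: this holds exactly when $x$ has the same $\sigma$ and its equations follow from those of $T$.

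Given a set $X$ of $n$ points, first list the zero trace. Then, for each nonempty $T\subseteq X$ of size at most 3 that lies in some $W_\theta$, compute $Y=\cl(T)\cap X$ and do the following.
\begin{enumerate}
\item List the $O(n^2)$ traces of type II concepts with flat $\cl(T)$.
\item If $T$ determines the key $\kappa$, list the traces of type I concepts with flat $\cl(T)$ and key $\kappa$.
\end{enumerate}
To carry out the second step, use $\kappa$ to find the clear and opaque points of $Y$. Only the labels of the opaque points remain to be found. If two of them have different values of $e$, compute $b(\sigma)$ by Lemma~\ref{lem:share}, and run through all $b^*$ and all $e^*$ occurring in $Y$. (Any other $e^*$ gives the same trace as $b^*=b(\sigma)$.) If instead all opaque points have the same $e$, then each of these concepts gives them a common label. Both labels occur, by taking $e^*=e$, so we list both without knowing $b(\sigma)$. The algorithm lists $O(n^5)$ labelings in polynomial time, and each is a trace of $\MC$.

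Conversely, let $c\in\MC$ have flat $V$, and let $Y=V\cap X$. If $Y$ is empty, the trace of $c$ is zero. Otherwise take $T\subseteq Y$ from Lemma~\ref{lem:flat}. Since $V$ is a flat containing $T$, we have $Y\subseteq\cl(T)\subseteq V$, and so $\cl(T)\cap X=Y$. If $c$ has type II, its trace is listed in the first step. If $c$ has type I and $Y$ is straight, its trace is also listed in the first step, by Lemma~\ref{lem:straight}. In the remaining case $T$ determines the key of $c$, and the trace is listed in the second step.

The constant in $O(n^5)$ is absolute, so the VC dimension is $O(1)$. Finally, Lemma~\ref{lem:flat} with $Y=V$ shows that every nonempty flat is $\cl(T)$ for some $|T|\le3$. Every concept thus has a polynomial-size circuit, with $T$, its other parameters, and the bit $b(\sigma)$ hardwired.
\end{proof}

\section{Lower bounds}\label{app:lower}
We first show that a single point of the hidden line reveals only its message, even to an observer who knows the key.

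\begin{lemma}\label{lem:single}
Fix any $b,\rho,k,\kappa,\mu_0,\mu_1$ and $e$. Over the remaining randomness of the hidden line, $x_e$ is indistinguishable from $\Fake_\theta(e,\Gamma_{b,\rho,k}(e))$.
\end{lemma}
\begin{proof}
We change the generation of $x_e$ in three steps, always computing $s$ from \eqref{eq:W}.

First, replace $v_0+ev_1$ by a uniform element of $Z_{\Phi_{\sigma,a,p}}(e)$. By Lemma~\ref{lem:line} the distribution is unchanged.

The coins $r_{j,1-e_j}$ are now used only to form the commitments $a_{j,1-e_j}$. Second, replace these by commitments to zero. This is indistinguishable by hiding, since $Z_\Phi(e)$ can be sampled whether or not $\Phi$ is satisfiable.

The point is now generated efficiently from the tokens $(t_{j,e_j})_j$ and the fixed values. Third, replace these tokens by those of the constant circuit with output $\Gamma_{b,\rho,k}(e)$. This is indistinguishable by the security of garbling, and the result is $\Fake_\theta(e,\Gamma_{b,\rho,k}(e))$.
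\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Let $e$ be uniform, so that $\E\,\er_Q(h)=\E|h(x_e)-(b\oplus F_k(e))|$. Condition on $b,\rho,k,\theta,e$ and $h$. The remaining randomness of the hidden line is independent of these values, and $h$ is a polynomial-size circuit. By Lemma~\ref{lem:single}, replacing $x_e$ by $\Fake_\theta(e,\Gamma_{b,\rho,k}(e))$ changes the conditional expectation negligibly. The bound is uniform over the conditioning, because a non-uniform test can hardwire the worst values.

After this replacement, $k$ appears only through $F_k(e)$, which is a uniform bit independent of the other choices. Hence $\E\,\er_Q(h)\le\frac12L_0+\frac12L_1+\negl$, where
\begin{align*}
L_0&=\E\,\big|h(\Fake_\theta(e,(\bit,b)))-b\big|,\\
L_1&=\E\,\big|h(\Fake_\theta(e,(\share,\Share(b,\rho,e))))-(1-b)\big|.
\end{align*}
Given only $\sigma$, one can efficiently draw the rest of $\theta$, sample from $D_\theta$, run the learner, and run $\Fake_\theta$. We use this to bound both terms.

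For $L_0$, let $\psi(b,\beta)$ be the expectation of $|h(\Fake_\theta(e,(\bit,\beta)))-\beta|$ conditioned on $b$. This experiment depends on $b$ only through $\sigma$. By part 3 of Lemma~\ref{lem:share}, $|\psi(0,\beta)-\psi(1,\beta)|\le\negl$. Since $D_\theta$ is realizable,
\[
L_0=\frac{\psi(0,0)+\psi(1,1)}2\le\frac14\sum_{b,\beta}\psi(b,\beta)+\negl=\E\,\er_{D_\theta}(h)+\negl\le\frac12-\eta+\negl.
\]

For $L_1$, let $\chi(b)$ be the expectation of $h(\Fake_\theta(e,(\share,\Share(b,\rho,e))))$ conditioned on $b$. This experiment depends on $b$ only through $\sigma$ and one share. By the same lemma, $|\chi(0)-\chi(1)|\le\negl$. Therefore
\[
L_1=\frac{1-\chi(0)}2+\frac{\chi(1)}2\le\frac12+\negl.
\]
Combining the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
Let $m_{j,\beta}=t_{j,\beta}+p_{j,\beta}$, and let $z_i=v_i+u_i$ for $i\in\{0,1\}$. Then $f(x_e)=f_0+ef_1$, where $f_0=(a,0,z_0)$ and $f_1=(0,a,z_1)$. So $s(x_e)=s_0+es_1$, where $s_i=\kappa f_i^\top+\mu_i$. Each $x_e$ is thus computed in polynomial time from $e$, $\sigma$, $r=(r_{j,\beta})$ and
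\[
\xi=\big((m_{j,\beta}),z_0,z_1,s_0,s_1\big).
\]
Condition on $b,\rho,k,\omega,r$. Since $p$ is uniform, so is $(m_{j,\beta})$. Condition further on $p,v_0,v_1$. Since $(u_0,u_1)$ is uniform, so is $(z_0,z_1)$. Condition further on $u_0,u_1$. Since $(\mu_0,\mu_1)$ is uniform, so is $(s_0,s_1)$. Hence $\xi$ is uniform and independent of $(b,\rho,k,r)$.

Consider an algorithm with oracle access to a function $F$. It draws $b,\rho,r,\xi$ uniformly, then draws $n$ independent uniform values $e$, and outputs the examples $(x_e,b\oplus F(e))$. If $F=F_k$ for uniform $k$, this is exactly a sample from $Q^n$. If $F$ is a random function, it is within statistical distance $n^22^{-\lambda}$ of a sample from $(Q^\circ)^n$, since the labels are independent fair coins unless two values of $e$ coincide. The first claim follows from the pseudorandomness of $F_k$. For $n\le\lambda$, the two choices of $F$ give identical distributions by $\lambda$-wise independence.
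\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
Let $J=\frac12-\er_Q(\MH)$, so that $J\le\frac12$. The learner's output lies in $\MH$, so Lemma~\ref{lem:corr} gives $\E J\ge\eta/2-\negl$. Since $\E J\le\eta/4+\frac12\Pr[J\ge\eta/4]$, we have $\Pr[J\ge\eta/4]\ge\eta/3$ for large $\lambda$.

Suppose $\MH$ has an efficient $(\eta/4)$-refuter. Taking the majority of $O(\lambda)$ runs on fresh examples reduces both of its error probabilities to $2^{-\lambda}$. Averaged over the hidden line, the resulting algorithm accepts examples from $Q$ with probability at least $(1-2^{-\lambda})\eta/3$. It accepts examples from $Q^\circ$ with probability at most $2^{-\lambda}$. This contradicts Lemma~\ref{lem:pseudo} and proves part 2.

For part 3, let $d$ be the VC dimension of $\MH$. Both labels of any single point are $\MC$-realizable, so weak learning forces $d\ge1$. For $S\sim Q^\lambda$ we have
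\[
\E\min_{h\in\MH}\her_S(h)\le\E\,\er_Q(\MH)\le\frac12-\frac\eta2+\negl.
\]
For $S\sim(Q^\circ)^\lambda$, the same expectation is at least $\frac12-O(\sqrt{d/\lambda})$ by \eqref{eq:uc}. The two samples are statistically close by Lemma~\ref{lem:pseudo}, so $d=\Omega(\eta^2\lambda)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:partial}}\label{app:partial}
\paragraph{The oracle.} Fix a sample, and a member of $\MP$ with parameters $(\tau,k,\mu,\iota)$. Suppose the sample points in $U_{\tau,k,\mu}$ have at most one value of $\alpha$. Then, wherever the concept is defined on the sample, it agrees with the zero function or with a cell indicator, which therefore has no larger risk. Otherwise two sample points $x,x'\in U_{\tau,k,\mu}$ have different first messages, and
\[
s(x)-s(x')=k\,(\alpha(x)-\alpha(x'))^\top.
\]
These two points determine $(\tau,k,\mu)$.

So the oracle tries the zero function, the cells of the sample points, and the triples determined by pairs of sample points. For each triple it chooses $\iota(\alpha)$ separately for each $\alpha$, so as to maximize the number of correctly labeled examples. This takes polynomial time. The same case analysis shows that $\MP$ has at most $1+3+3<8$ traces on three points. This proves part 1.

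\paragraph{The hard distribution.} Draw $r,k,\mu$ uniformly, and let $\tau=\Com(1;r)$. Given prover coins $\rho$, the distribution $D_\rho$ draws a uniform $e$, forms the honest transcript $(\alpha,e,\pi)$ with coins $\rho$, and outputs the point $(\tau,\alpha,e,\pi,k\alpha^\top+\mu)$ with label $F_k(e)$. Let $D$ be the mixture of the $D_\rho$ over uniform $\rho$.

All points of one $D_\rho$ have the same $\alpha$ and the same $s$. Since $\mu$ is uniform, $s$ is uniform and independent of $(r,\rho,k)$. As in the proof of Lemma~\ref{lem:pseudo}, we obtain the following.
\begin{quote}
$(\star)$ For uniform $r,k,\mu,\rho$, polynomially many examples from $D_\rho$ are indistinguishable from the same points with independent fair coin labels.
\end{quote}

Suppose that $\MH$ violates part 2 or part 3. Its VC dimension $d$ is polynomial; for part 3 this is because learning requires $\Omega(d)$ examples.

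\begin{lemma}\label{lem:approx}
For every $\epsilon\ge1/\poly(\lambda)$, we have $\er_D(\MH)\le\epsilon$ except with negligible probability over $r,k,\mu$.
\end{lemma}
\begin{proof}
We claim that for every polynomial $n$, a sample from $D^n$ is $\MH$-realizable except with negligible probability over $r,k,\mu$ and the sample.

Suppose first that $\MH$ disambiguates $\MP$. By hiding and binding, no string is output by $\Com$ with non-negligible probability. So, except with negligible probability, the $n$ first messages are distinct. The sample is then realized by a member of $\MP$, and hence by a member of $\MH$.

Suppose instead that $\MH\supseteq\MC'$ has an efficient weak consistency oracle. Replace the $n$ honest transcripts by simulated ones, and then replace $\tau$ by a commitment to 0. Both changes are indistinguishable. The resulting sample is labeled by $G_{\tau,k,\mu}\in\MC'$, so the oracle always accepts it. It therefore accepts the original sample except with negligible probability. This proves the claim.

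By \eqref{eq:uc} and Markov's inequality, there is a polynomial $n$ such that, whenever $\er_D(\MH)>\epsilon$, a sample from $D^n$ is realizable with probability at most $1/2$. The lemma follows from the claim.
\end{proof}

\paragraph{Conclusion.} Let $m$ be a polynomial chosen below, and set $\epsilon=1/(20m)$. Given $r,k,\mu$, let $h\in\MH$ minimize $\er_D$. Draw $\rho$ uniformly and then draw $m$ examples from $D_\rho$. Each example has marginal distribution $D$. By Lemma~\ref{lem:approx} and a union bound, $h$ labels all $m$ examples correctly with probability at least $0.95-\negl$.

For part 2, take $m=10(d+1)$. The weak consistency oracle accepts these examples with probability at least $0.95-\negl$. By the Sauer--Shelah lemma, it accepts the same points with fair coin labels with probability at most $0.1$. This contradicts $(\star)$.

For part 3, choose $m$ so that the efficient learner for $\MH$, given $m-1$ examples, has expected error at most $0.1$ on every $\MH$-realizable distribution. Apply this guarantee to the points of $D_\rho$ labeled by $h$. It follows that, on examples from $D_\rho$ itself, the learner predicts the $m$th label from the first $m-1$ examples with probability at least $0.85-\negl$. With fair coin labels it succeeds with probability $1/2$. This again contradicts $(\star)$. \qed

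\end{document}
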